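\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xcolor}
\usepackage{tcolorbox}
\tcbuselibrary{skins,breakable}
\usepackage[colorlinks=true,allcolors=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\tcolorboxenvironment{theorem}{enhanced jigsaw,breakable,sharp corners,boxrule=0.5pt,colframe=blue!45!black,colback=blue!3!white}
\tcolorboxenvironment{corollary}{enhanced jigsaw,breakable,sharp corners,boxrule=0.5pt,colframe=gray,colback=gray!5!white}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
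\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{The dynamic capacity region of weak amplitude damping\\ and limited entanglement assistance at low noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal trade-offs between classical communication, quantum communication and entanglement over a quantum channel are given by regularized formulas, even when the individual capacities are additive.
We remove this regularization for the amplitude-damping channel at every sufficiently small damping probability, and obtain its entire dynamic capacity region as a two-parameter union of polyhedra.
We also prove that, for every $r_0>0$, all qubit channels close enough to a unitary channel have a single-letter classical capacity at every rate $r\geq r_0$ of entanglement assistance.
This covers weak depolarizing noise and weak generalized amplitude damping at any temperature.
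Both results rest on a replacement theorem.
If one marginal of a bipartite state is bounded below, the information carried by any sufficiently pure output of that system can be reproduced by a classical variable, with an error much smaller than the mutual information that the replacement saves.
Our noise thresholds are independent of the block length, but they are very small and we do not compute them.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\label{sec:intro}

A quantum channel can transmit bits, transmit qubits and distribute entanglement, and each of these resources can be spent to produce the others.
The \emph{dynamic capacity region} of a channel $\cN$ is the set of achievable net rates $(r_c,r_q,r_e)$ of the three resources, where a negative rate means consumption.
For an input ensemble $\{\rho_v\}$ and a complementary channel $\cN^c$, put
\begin{align*}
 \bar S_B=S(\cN(\EE\rho_v)),\quad S_A=\EE S(\rho_v),\quad S_B=\EE S(\cN(\rho_v)),\quad S_E=\EE S(\cN^c(\rho_v)).
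\end{align*}
Hsieh and Wilde~\cite{HW10,WH12} proved that the region is the closure of the union, over all $n$ and all input ensembles for $\cN^{\otimes n}$, of the polyhedra
\begin{align}
 r_c+2r_q\leq\frac{\bar S_B+S_A-S_E}{n},\qquad
 r_q+r_e\leq\frac{S_B-S_E}{n},\qquad
 r_c+r_q+r_e\leq\frac{\bar S_B-S_E}{n}.
 \label{eq:region}
\end{align}
One slice is the Devetak--Shor trade-off between bits and qubits~\cite{DS05}.
Another is Shor's classical capacity with entanglement assistance at rate $r$~\cite{Sho04},
\begin{align}
 C(r,\cN)=\lim_{n\to\infty}\frac1n C^{(1)}(nr,\cN^{\otimes n}),\qquad
 C^{(1)}(r,\cN)=\max_{S_A\leq r}\big[\bar S_B+S_A-S_E\big].
 \label{eq:shor}
\end{align}
This regularization can be necessary even for a channel with additive unassisted capacity~\cite{ZZS17}.
It is known to be unnecessary for Hadamard and erasure channels~\cite{BHTW10,WH12}.
The region of the bosonic pure-loss channel was found in~\cite{WHG12} subject to an entropy conjecture, which now follows from the entropy photon-number inequality~\cite{Ope26b}.

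The amplitude-damping channel $\cA_\gamma$ describes the decay of a qubit with probability $\gamma$.
For $0<\gamma<1$ it is neither a Hadamard channel nor an erasure channel.
Its quantum and entanglement-assisted capacities have long been known~\cite{GF05}.
Its classical capacity was determined by Tang, Zhu, Bai and Wang~\cite{TZBW26}, and Fang~\cite{Fan26} treated all temperatures and the strong-converse exponent; see also~\cite{Ope26a}.
Holevo additivity has since been proved for all qubit channels~\cite{Wu26}, for qubit outputs~\cite{AF26} and for qubit inputs~\cite{ZW26}.
At low noise, the classical and quantum capacities are single-letter in every dimension~\cite{ZF26,BLL26}.
These results give the endpoints of the trade-off curves.
They do not give the curves, along which an output entropy must be minimized over \emph{mixed} inputs of prescribed entropy.

In this work we determine the whole region for weak damping.
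Let $f(x)$ be the entropy of a qubit state with determinant $x$, let $h_2$ be the binary entropy, and set
\begin{align}
 f_s(q,x)=f\big(s(1-s)q^2+sx\big).
 \label{eq:fs}
\end{align}

\begin{theorem}[Dynamic capacity region]
\label{thm:region}
There is $\gamma_0>0$ such that the following holds for $0<\gamma\leq\gamma_0$.
A triple $(r_c,r_q,r_e)$ lies in the dynamic capacity region of $\cA_\gamma$ if and only if
\begin{align}
\begin{aligned}
 r_c+2r_q&\leq h_2((1-\gamma)q)+f(x)-f_\gamma(q,x),\\
 r_q+r_e&\leq f_{1-\gamma}(q,x)-f_\gamma(q,x),\\
 r_c+r_q+r_e&\leq h_2((1-\gamma)q)-f_\gamma(q,x)
\end{aligned}
 \label{eq:ad-region}
\end{align}
for some $q\in[0,1]$ and $x\in[0,q(1-q)]$.
\end{theorem}

The slice $r_q=0$ gives Shor's curve at every entanglement rate.

\begin{corollary}[Limited entanglement assistance]
\label{cor:shor}
For $0<\gamma\leq\gamma_0$ and every $r\geq0$,
\begin{align*}
 C(r,\cA_\gamma)=\max_{\substack{0\leq x\leq q(1-q)\\ f(x)\leq r}}\big[h_2((1-\gamma)q)+f(x)-f_\gamma(q,x)\big].
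\end{align*}
\end{corollary}

The method does not depend on symmetry or degradability.
We say that a channel on $\mathbb C^d$ has \emph{noise at most $t$} if some Kraus representation contains an operator $W_0$ with $W_0^\dagger W_0\geq(1-t)I$.
This holds with small $t$ near every unitary channel.
For generalized amplitude damping it holds with $t=\gamma$ at every temperature.
The supporting lines of $C^{(1)}$ with slope $1-\mu$ are described by
\begin{align*}
 G_\mu(\cN)=\max_{\{\rho_v\}}\big[\bar S_B+\mu S_A-S_E\big].
\end{align*}

\begin{theorem}[Low-noise channels]
\label{thm:low-noise}
\textup{(i)} For every $d\geq2$ and $a>0$ there is $t_0>0$ with the following property.
If a channel $\cN$ on $\mathbb C^d$ has noise at most $t\in(0,t_0]$ and $a\,t\log(1/t)\leq\mu\leq1$, then
\begin{align*}
 G_\mu(\cN\otimes\cM)=G_\mu(\cN)+G_\mu(\cM)\qquad\text{for every channel }\cM.
\end{align*}
\textup{(ii)} For every $r_0>0$ there is $t_1>0$ such that every qubit channel $\cN$ with noise at most $t_1$ satisfies
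\begin{align*}
 C(r,\cN)=C^{(1)}(r,\cN)\qquad\text{for all }r\geq r_0.
\end{align*}
\end{theorem}

The thresholds produced by our proofs are very small, and we make no claim about moderate noise.
For qubit channels other than amplitude damping, Theorem~\ref{thm:low-noise} leaves open an initial interval of rates, whose length tends to zero with the noise.

Both theorems require the tensorization of lower bounds on $S(\Phi(\rho))-\mu S(\rho)$, where $\Phi$ is a channel to the environment.
For classical channels this is the setting of Mrs.\ Gerber's lemma~\cite{WZ73}, and one conditions on earlier letters.
The natural quantum substitute is to condition on a measurement outcome, as for entanglement-breaking channels~\cite{Sho02}.
This fails however weak $\Phi$ is.
A mutual information can contain terms of order $\epsilon\log(1/\epsilon)$, of the kind studied in~\cite{Sid21}.
The environment may retain such a term in full, while every measurement of the input loses a fixed fraction of it.

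Our main technical result, Theorem~\ref{thm:replacement}, constructs a classical variable that retains these terms and carries less information than the quantum input.
It is built from Helstrom tests on a purifying system, with a threshold $k$ drawn from a density proportional to $k^{-2}$.
Its analysis uses an estimate of relative entropy by the Bogoliubov--Kubo--Mori metric with a sharp leading coefficient.
This refines the constant-factor comparison of Gao and Rouz\'e~\cite{GR22}.
We also use Frenkel's integral formula~\cite{Fre23} and the Nussbaum--Szko\l a argument for testing errors~\cite{NS09}.

\section{Preliminaries}
\label{sec:setup}

All systems are finite dimensional.
Logarithms are natural and rates are in nats.
We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $X_-$ for the negative part of $X$.
For positive operators, $D(\rho\|\pi)=\Tr\rho(\log\rho-\log\pi)-\Tr(\rho-\pi)$.
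Each system is restricted to the support of its reference state.
Whenever a small parameter $t$ appears, $L=\log(1/t)$.

An \emph{ensemble} $V$ of a state $\sigma$ on $A'$ is a random state $\sigma_v$ with $\EE\sigma_v=\sigma$.
We put $I(V;A')=\EE D(\sigma_v\|\sigma)$, and $I(V;R)=\EE D(\Psi(\sigma_v)\|\Psi(\sigma))$ for a channel $\Psi:A'\to R$.

\paragraph{The damping channel.}
Let $\cT_s=\cA_{1-s}$ be the channel with survival probability $s$,
\begin{align*}
 \cT_s:\quad\begin{pmatrix}1-q&z\\ \bar z&q\end{pmatrix}\longmapsto
 \begin{pmatrix}1-sq&\sqrt s\,z\\ \sqrt s\,\bar z&sq\end{pmatrix}.
\end{align*}
Then $\cT_s\circ\cT_{s'}=\cT_{ss'}$, and $\cT_\gamma$ is complementary to $\cA_\gamma$.
We call $q$ the \emph{excitation} of the input.
If the input has determinant $x$, the output has entropy $f_s(q,x)$.
The function $f(x)=h_2\big((1-\sqrt{1-4x})/2\big)$ is increasing and concave on $[0,1/4]$.

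\paragraph{Modular quadratic forms.}
Let $\sigma>0$ have eigenvalues $\sigma_i$, and let $\Gamma=(\Gamma_a)$ be an operator or a finite row of operators.
In an eigenbasis of $\sigma$, put $|\Gamma_{ij}|^2=\sum_a|(\Gamma_a)_{ij}|^2$ and $K_{ij}=\log(\sigma_j/\sigma_i)$.
For a function $\varphi(K)$, define
\begin{align*}
 \av{\varphi}_{\Gamma|\sigma}=\sum_{i,j}\frac{|\Gamma_{ij}|^2}{\sigma_j}\varphi(K_{ij}),\qquad
 \av{\varphi}^+_{\Gamma|\sigma}=\sideset{}{'}\sum_{i,j}\frac{|\Gamma_{ij}|^2}{\sigma_j}\varphi(K_{ij}).
\end{align*}
The primed sum runs over $K_{ij}\geq0$ and gives half weight to the terms with $K_{ij}=0$.
We omit $\sigma$ when it is clear.
These forms include the monotone metrics of~\cite{LR99}.
The two forms
\begin{align}
 \av{1}_{\Gamma|\sigma}=\sum_a\|\Gamma_a\sigma^{-1/2}\|_2^2,\qquad
 \av{e^K}_{\Gamma|\sigma}=\sum_a\|\sigma^{-1/2}\Gamma_a\|_2^2
 \label{eq:schwarz}
\end{align}
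are jointly convex in $(\Gamma,\sigma)$ and do not increase when a channel acts on both arguments~\cite{LR74}.
We also use
\begin{align}
 Q_k(\Gamma|\sigma)=\sum_{i,j}\frac{|\Gamma_{ij}|^2}{\sigma_j+e^k\sigma_i},\qquad
 T_k(\Gamma|\sigma)=\int_k^\infty Q_l\dd l=\av{\log(1+e^{K-k})}_{\Gamma|\sigma}.
 \label{eq:QT}
\end{align}
Both decrease in $k$.
The form $Q_0$ is that of the inverse of $Y\mapsto\sigma Y+Y\sigma$, so $\sigma'\geq\theta\sigma$ implies $Q_0(\Gamma|\sigma')\leq Q_0(\Gamma|\sigma)/\theta$.

For Hermitian $\delta$, the primed sum has the symmetric expression
\begin{align}
 \av{\varphi}^+_{\delta|\pi}=\frac12\sum_{i,j}\frac{|\delta_{ij}|^2}{\max(\pi_i,\pi_j)}\varphi(|K_{ij}|).
 \label{eq:symmetric}
\end{align}
Let $b(K)=K/(1-e^{-K})$, so that $\max(1,K)\leq b(K)\leq1+K$ for $K\geq0$.
The Bogoliubov--Kubo--Mori metric is $2\av{b}^+_{\delta|\pi}=\int_0^\infty\Tr[(\delta(u+\pi)^{-1})^2]\dd u$.
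For states $\pi+\delta$ and $\pi\geq\theta\pi_0$, it satisfies~\cite[Section~2]{GR22}
\begin{align}
 D(\pi+\delta\|\pi)\leq2\av{b}^+_{\delta|\pi},\qquad
 \av{b}^+_{\delta|\pi}\leq\theta^{-1}\av{b}^+_{\delta|\pi_0}.
 \label{eq:bkm}
\end{align}

Finally, for $a\geq0$ let $\varphi_{k,a}(K)=(K-k)_++a\min(1,e^{K-k})$.
Apply $|z+u|^2\leq(1+\vartheta)|z|^2+(1+1/\vartheta)|u|^2$ to each entry, with $1/\vartheta=1+(K-k)_+$.
This gives
\begin{align}
 \av{\varphi_{k,a}}_{\Gamma+\Theta}\leq\av{\varphi_{k,2a+1}}_{\Gamma}+2(1+a)e^{-k}\av{e^K}_\Theta.
 \label{eq:perturb}
\end{align}
The point of~\eqref{eq:perturb} is that the coefficient of $(K-k)_+$ remains one.

\section{Classical replacement of a weak quantum output}
\label{sec:replacement}

This section proves the following theorem.
Its constants do not depend on the dimension of $A'$, so $A'$ may contain all the other channel uses.

\begin{theorem}[Classical replacement]
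\label{thm:replacement}
For every $d\geq2$ and $\lambda>0$ there are $t_0,\kappa,C>0$ with the following property.
Let $\rho_{AA'}$ be a state with $\dim A=d$ and $\rho_A\geq\lambda I$.
Then there are an ensemble $V$ of $\rho_{A'}$ and a number $\Delta\geq0$ such that
\begin{align}
 I(V;A')&\leq I(A;A')_\rho-\Delta,\label{eq:rep-in}\\
 I(V;R)&\geq I(E;R)_{(\Phi\otimes\Psi)(\rho)}-t^{1+\kappa}\Delta\label{eq:rep-out}
\end{align}
for all $t\in(0,t_0]$, all channels $\Phi:A\to E$ with $\|\Phi(\rho_A)\|\geq1-t$, and all channels $\Psi:A'\to R$.
Moreover, some measurement on $A'$, with outcome $u$, satisfies
\begin{align}
 \Delta\leq C\,\EE\|\rho_{A|u}-\rho_A\|_2^2.
 \label{eq:rep-meas}
\end{align}
\end{theorem}

We first bound the mutual informations by modular forms.
We then construct ensembles from Helstrom tests, and finally combine them with a weak measurement of $A$.
Throughout this section, $C$ and $c$ are positive constants that depend only on $d$ and $\lambda$ and may change between lines.

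\subsection{Mutual information and modular forms}

For $K\geq0$, put $\psi_C(K)=\max\{K-C,(1+K)/C\}$.
The following estimate is proved in Appendix~\ref{app:entropy}.

\begin{lemma}[Entropy estimate]
\label{lem:entropy}
For every $M\geq1$ there is $C_M\geq1$ such that, in every dimension, $\pi>0$ and $-\pi\leq\delta\leq M\pi$ imply
\begin{align*}
 \av{\psi_{C_M}}^+_{\delta|\pi}\leq D(\pi+\delta\|\pi)\leq\av{b+C_M}^+_{\delta|\pi}.
\end{align*}
\end{lemma}

Fix a state $\tau\geq\lambda I$ on $A$ and write $\|M\|_\tau^2=\Tr M^\dagger\tau M$.
Choose an orthonormal basis $M_0=I,M_1,\dots,M_m$ for this norm, where $m=d^2-1$.
A Hermitian operator $\delta$ on $AA'$ with $\Tr_A\delta=0$ has the expansion
\begin{align*}
 \delta=\sum_{a=1}^mM_a^\dagger\tau\otimes\Gamma_a,\qquad\Gamma_a=\Tr_A[M_a\delta].
\end{align*}
We call $\Gamma$ its \emph{components}.
The components of $(\id\otimes\Psi)(\delta)$ are $\Psi(\Gamma)$.
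In an eigenbasis of a state $\sigma$ on $A'$, the blocks $\delta^{ij}=\langle i|\delta|j\rangle$ are traceless operators on $A$, and
\begin{align}
 \|\delta^{ij}\|_2^2\leq|\Gamma_{ij}|^2=\av{1}_{\delta^{ij}|\tau}\leq\lambda^{-1}\|\delta^{ij}\|_2^2.
 \label{eq:blocks}
\end{align}
Since $\delta^{ji}=(\delta^{ij})^\dagger$, it follows that
\begin{align}
 Q_0(\Gamma|\sigma)\leq\av{\min(1,e^K)}_\Gamma\leq(1+\lambda^{-1})w,\qquad w:=\av{1}^+_{\Gamma|\sigma}\leq2Q_0(\Gamma|\sigma).
 \label{eq:w}
\end{align}

\begin{lemma}[Input and output bounds]
\label{lem:inout}
\textup{(i)} If $\rho$ has marginals $\tau,\sigma$ and $\delta=\rho-\tau\otimes\sigma$, then $I(A;A')\geq\av{\psi_{C}}^+_{\Gamma|\sigma}$.

\textup{(ii)} Let $\|\Phi(\tau)\|\geq1-t$ with $t\leq1/2$.
For every $\delta$ as above and every $a\geq0$,
\begin{align*}
 \av{K+a}^+_{(\Phi\otimes\id)(\delta)|\Phi(\tau)\otimes\sigma}\leq\av{g}^+_{\Gamma|\sigma},\qquad
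 g(K)=(K-L)_++C(1+a)\min(1,e^{(K-L)/2}).
\end{align*}
Here $\delta$ need only be Hermitian with $\Tr_A\delta=0$.
\end{lemma}

\begin{proof}
Write $\omega$ for the variable of a modular form on the first tensor factor.
By~\eqref{eq:symmetric},
\begin{align}
 \av{\varphi}^+_{\delta|\tau\otimes\sigma}=\sideset{}{'}\sum_{i,j}\frac1{\sigma_j}\av{\widetilde\varphi(K_{ij}+\omega)}_{\delta^{ij}|\tau},\qquad
 \widetilde\varphi(y)=\min(1,e^y)\varphi(|y|).
 \label{eq:shift}
\end{align}

(i) We have $\rho\leq d\,I\otimes\sigma\leq(d/\lambda)\tau\otimes\sigma$, so Lemma~\ref{lem:entropy} applies.
For $|\omega|\leq\log(1/\lambda)$ and $K\geq0$, the inequality $\widetilde\psi_{C_M}(K+\omega)\geq\psi_C(K)$ holds with a larger constant $C$.
Now use~\eqref{eq:blocks} and~\eqref{eq:shift}.

(ii) Let $X$ be traceless with $\av{1}_{X|\tau}=1$, and let $\av{\cdot}$ refer to $\Phi(X)|\Phi(\tau)$.
We claim that
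\begin{align}
 \av{1}\leq1,\qquad\av{e^\omega}\leq1/\lambda,\qquad\av{\min(1,e^\omega)}\leq Ct.
 \label{eq:moments}
\end{align}
The first two bounds follow from the monotonicity of~\eqref{eq:schwarz}.
For the third, it suffices to treat Hermitian $X$ with $\|X\|\leq1$.
Let $p_0\geq1-t,p_1,\dots$ be the eigenvalues of $\Phi(\tau)$.
Then $\Phi(X)=\Phi(\tau)^{1/2}Y\Phi(\tau)^{1/2}$ with $\|Y\|\leq1/\lambda$, and the form equals $\sum_{\alpha,\beta}|Y_{\alpha\beta}|^2\min(p_\alpha,p_\beta)$.
The terms other than $(0,0)$ add up to at most $2t/\lambda^2$.
Tracelessness gives $p_0|Y_{00}|\leq t/\lambda$, which bounds the remaining term.

For $\varphi(K)=K+a$ we have $\widetilde\varphi(y)\leq\log(1+e^y)+(1+a)\min(1,e^{y/2})$.
For $K\geq0$, Jensen's inequality, Cauchy--Schwarz and~\eqref{eq:moments} give
\begin{align*}
 \av{\log(1+e^{K+\omega})}&\leq\av{\log(1+e^K\min(1,e^\omega))}+\av{e^{\omega/2}1_{\omega>0}}\leq\log(1+Cte^K)+C\sqrt t,\\
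 \av{\min(1,e^{(K+\omega)/2})}&\leq\min\big(1,(Cte^K)^{1/2}\big).
\end{align*}
Hence $\av{\widetilde\varphi(K+\omega)}\leq g(K)$.
Apply this to each block in~\eqref{eq:shift}, with $\Phi(\tau)$ in place of $\tau$.
\end{proof}

Fix an informationally complete measurement $\{E_y\}$ on $\mathbb C^d$ with $E_y\geq c_dI$ for all $y$, and call its outcome $Y$.
For any state $\rho_{AA'}$ with $\rho_{A'}=\sigma$, it produces probabilities $p_y\geq c_d$ and states $\sigma_y$ with $c_d\sigma\leq\sigma_y\leq\sigma/c_d$.
Let $\Gamma$ be the components of $\delta=\rho-\rho_A\otimes\sigma$.
Informational completeness and~\eqref{eq:blocks} give the entrywise bound
\begin{align}
 \sum_yp_y|(\sigma_y-\sigma)_{ij}|^2=\sum_y\frac{|\Tr E_y\delta^{ij}|^2}{p_y}\geq c|\Gamma_{ij}|^2.
 \label{eq:ic}
\end{align}
This already yields an approximate replacement, which we will use for marginals that are not bounded below.

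\begin{lemma}[Approximate replacement]
\label{lem:coarse}
For every $d$ and $\epsilon>0$, the following holds for all sufficiently small $t$.
If $\dim E\leq d^2+1$ and every output of $\Phi:A\to E$ has norm at least $1-t$, then
$I(E;R)\leq I(Y;R)+\epsilon\,tL$ for every state on $AR$.
\end{lemma}

\begin{proof}
Every output of $\Phi$ has entropy at most $C_dtL$, where $C_d$ denotes a constant depending only on $d$.
Let $\sigma=\rho_R$, $\tau_0=I/d$ and $\tau=(1-\theta)\rho_A+\theta\tau_0$.
Take the components $\Gamma$ of $\delta=\rho-\rho_A\otimes\sigma$ relative to $\tau$, so that $\lambda=\theta/d$.
By~\eqref{eq:bkm},
\begin{align*}
 I(E;R)\leq D\big((\Phi\otimes\id)(\rho)\|\Phi(\tau)\otimes\sigma\big)
 \leq4\av{b}^+_{(\Phi\otimes\id)(\delta)|\Phi(\tau)\otimes\sigma}+4\theta\av{b}^+_{\Phi(\rho_A-\tau_0)|\Phi(\tau_0)}.
\end{align*}
Since $\rho_A\leq d\tau_0$, Lemma~\ref{lem:entropy} bounds the last form by $C_dD(\Phi(\rho_A)\|\Phi(\tau_0))\leq C_d\,d\,S(\Phi(\tau_0))$.
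We can therefore fix $\theta$ so that the last term is at most $\epsilon\,tL/2$.

By Lemma~\ref{lem:inout}(ii), the first term is at most $4\av{g}^+_\Gamma$.
By Lemma~\ref{lem:entropy} and~\eqref{eq:ic}, $I(Y;R)\geq c\av{1+K}^+_\Gamma$.
For small $t$ we have $4g(K)\leq c(1+K)+Cte^K$ for all $K\geq0$.
Finally $\av{e^K}_\Gamma\leq C$, because $\|\sigma^{-1/2}\Gamma_a\sigma^{-1/2}\|\leq2\|M_a\|$.
The first term is thus at most $I(Y;R)+Ct$, and $Ct\leq\epsilon\,tL/2$ for small $t$.
\end{proof}

\subsection{Ensembles from Helstrom tests}

We want an ensemble that reproduces the entries of $\Gamma$ with $K>k$ and discards the others.
Deleting entries does not preserve positivity.
A Helstrom test does, and its additional cost is summable over $k$.

\begin{lemma}[Helstrom truncation]
\label{lem:helstrom}
Let $\sigma>0$ be a state and let $\Gamma=\sigma^{1/2}X(I_m\otimes\sigma^{1/2})$ be a row with $\|X\|\leq1$.
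For each $k\in\mathbb R$ there are a row $Z=(Z_a)$, measurable in $k$, and a number $\varepsilon_k\leq me^{-k}$, nonincreasing in $k$, such that
\begin{align}
 ZZ^\dagger\leq\sigma,\qquad\|Z\|_2^2\leq\varepsilon_k,\qquad\av{e^K}_{(\Gamma_a-Z_a\sigma^{1/2})_a}\leq e^k\varepsilon_k.
 \label{eq:trunc}
\end{align}
With $Q_k=Q_k(\Gamma|\sigma)$ and an absolute constant $C$,
\begin{align}
 Q_k\leq\varepsilon_k,\qquad\int_l^\infty(\varepsilon_k-Q_k)\dd k\leq CQ_l\quad(l\in\mathbb R).
 \label{eq:summable}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: The test.}
The coisometries $U_0=\big(X\ \ \sqrt{I-XX^\dagger}\big)$ and $U_1=(I\ \ 0)$ satisfy $U_0U_1^\dagger=X$.
Put $P_0=U_0^\dagger\sigma U_0$ and $P_1=U_1^\dagger(I_m\otimes\sigma)U_1$, and define
\begin{align*}
 \varepsilon(u)=\min_{0\leq\Pi\leq I}\big[\Tr P_0\Pi+u\Tr P_1(I-\Pi)\big]=u\Tr P_1-\Tr(P_0-uP_1)_-.
\end{align*}
Let $\varepsilon_k=\varepsilon(e^{-k})$.
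It is attained by the projection $\Pi_k$ onto the negative eigenspace of $P_0-e^{-k}P_1$.
Set $Z=\sigma^{1/2}U_0\Pi_kU_1^\dagger$.
Then $ZZ^\dagger\leq\sigma$ and $\|Z\|_2^2\leq\Tr P_0\Pi_k$.
The remainder is $\Theta=\sigma^{1/2}U_0(I-\Pi_k)U_1^\dagger(I_m\otimes\sigma^{1/2})$, and $\av{e^K}_\Theta\leq\Tr P_1(I-\Pi_k)$.
This proves~\eqref{eq:trunc}.
Entrywise Cauchy--Schwarz, as in~\cite{NS09}, gives $Q_k\leq\|Z\|_2^2+e^{-k}\av{e^K}_\Theta\leq\varepsilon_k$.

\emph{Step 2: The integral bound.}
For $s=e^{-l}$, let
\begin{align*}
 \pi=\begin{pmatrix}\sigma&0\\0&sI_m\otimes\sigma\end{pmatrix},\qquad
 \delta=\begin{pmatrix}0&\sqrt s\,\Gamma\\ \sqrt s\,\Gamma^\dagger&0\end{pmatrix}.
\end{align*}
Then $-\pi\leq\delta\leq\pi$, and $\pi+\delta$ has the same nonzero spectrum as $P=P_0+sP_1$.
Hence
\begin{align*}
 D(\pi+\delta\|\pi)=\Tr P_0(\log P-\log P_0)+\Tr sP_1(\log P-\log sP_1).
\end{align*}
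Frenkel's formula~\cite{Fre23} states that positive semidefinite $P',P$ satisfy
\begin{align*}
 \Tr P'(\log P'-\log P)=\Tr(P'-P)+\int_{\mathbb R}\frac{\Tr((1-v)P'+vP)_-}{|v|(v-1)^2}\dd v.
\end{align*}
It evaluates the two traces above as $\int_0^\infty\frac{\varepsilon(sv)}{v(1+v)^2}\dd v$ and $\int_0^\infty\frac{\varepsilon(sv)}{(1+v)^2}\dd v$.
Adding them gives the first identity below, and entrywise integration gives the second:
\begin{align*}
 D(\pi+\delta\|\pi)=\int_{\mathbb R}\frac{\varepsilon_k\dd k}{1+e^{l-k}},\qquad
 \av{b}^+_{\delta|\pi}=\av{b(K-l)}_{\Gamma|\sigma}=\int_{\mathbb R}\frac{Q_k\dd k}{1+e^{l-k}}.
\end{align*}
By Lemma~\ref{lem:entropy} with $M=1$, their difference is at most $C\av{1}^+_{\delta|\pi}\leq2CQ_l$.
The difference of the integrands is nonnegative, and the weight is at least $1/2$ for $k\geq l$.
\end{proof}

We next turn these rows into ensembles and average over the threshold.

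\begin{lemma}[Randomized truncation]
\label{lem:ensemble}
There is $k_0=k_0(d,\lambda)\geq1$ with the following property.
Let $\rho_{AA'}$ have marginals $\tau\geq\lambda I$ and $\sigma$, and define $w$ by~\eqref{eq:w} for $\delta=\rho-\tau\otimes\sigma$.
For each $k\geq k_0$ there are a finite ensemble $V_k$ of $\sigma$, with $\sigma_v\leq2d^2\sigma$, and a linear map $J_k$ from operators on $A$ to functions of $v$, with $\EE|J_k(M)|^2=\|M\|_\tau^2$, such that
\begin{align}
 \big\|\sigma^{-1/2}\big(\Tr_A[M\rho]-\EE[J_k(M)\sigma_v]\big)\big\|_2^2&\leq Ce^kw\|M\|_\tau^2,\label{eq:accuracy}\\
 \int_{k_0}^\infty I(V_k;A')\,\frac{k_0}{k^2}\dd k&\leq I(A;A')-cw.\label{eq:cost}
\end{align}
\end{lemma}

\begin{proof}
We choose $k_0$ last; the constants below do not depend on it.

\emph{Step 1: Reduction to a contraction.}
The block matrix $(\Tr_A[M_a^\dagger\rho M_{a'}])_{a,a'=0}^m$ is positive semidefinite and has the form $\left(\begin{smallmatrix}\sigma&\Gamma\\ \Gamma^\dagger&B\end{smallmatrix}\right)$.
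Thus $\Gamma=\sigma^{1/2}XB^{1/2}$ for a contraction $X$.
Put $B_0=I_m\otimes\sigma$ and $\Gamma'=\sigma^{1/2}XB_0^{1/2}$.
We have
\begin{align}
 \av{e^K}_{\Gamma-\Gamma'}\leq\|B^{1/2}-B_0^{1/2}\|_2^2\overset{\mathrm{(a)}}{\leq}3Q_0(B-B_0|B_0)\overset{\mathrm{(b)}}{\leq}Cw.
 \label{eq:contraction}
\end{align}
For (a), put $\Xi=B^{1/2}-B_0^{1/2}$ and $\Sigma=B^{1/2}+B_0^{1/2}$, and solve $\Sigma Y+Y\Sigma=2\Xi$.
Then $\|\Sigma Y\|_2\leq\sqrt2\|\Xi\|_2$, and $\|Y\|\leq1$ because $-\Sigma\leq\Xi\leq\Sigma$.
Hence $2\|B_0^{1/2}Y\|_2^2\leq3\|\Xi\|_2^2$.
Cauchy--Schwarz gives $\|\Xi\|_2^4=(\Tr Y(B-B_0))^2\leq2\|B_0^{1/2}Y\|_2^2\,Q_0(B-B_0|B_0)$, which proves (a).
For (b), each block of $B-B_0$ is a linear combination of the $\Gamma_a$ with bounded coefficients, so~\eqref{eq:w} applies.

Apply Lemma~\ref{lem:helstrom} to $\Gamma'$, and let $Q_k,T_k$ refer to $\Gamma'$ from now on.
By~\eqref{eq:w} and~\eqref{eq:contraction}, $Q_0\leq Cw$.
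Taking $l=0$ in~\eqref{eq:summable} then gives $\varepsilon_k\leq Cw$ for $k\geq1$.

\emph{Step 2: The ensemble.}
Set $Z_0=(\sigma-ZZ^\dagger)^{1/2}$ and $\zeta_0=1$.
Let $\zeta_1,\dots,\zeta_m$ be independent uniform fourth roots of unity, and put
\begin{align*}
 \xi_\zeta=\Big(\sum_{a=0}^m\zeta_aZ_a\Big)\Big(\sum_{a=0}^m\zeta_aZ_a\Big)^\dagger,\qquad s_\zeta=\Tr\xi_\zeta.
\end{align*}
Then $\EE_\zeta\xi_\zeta=\sigma$, $\xi_\zeta\leq d^2\sigma$ and $|\sqrt{s_\zeta}-1|\leq C\sqrt{\varepsilon_k}$.
For large $k_0$, we therefore have $1/2\leq s_\zeta\leq2$.
Let $V_k$ assign probability $4^{-m}s_\zeta$ to $\xi_\zeta/s_\zeta$.
Define $J_k(M_a)=\bar\zeta_a/\sqrt{s_\zeta}$ for $0\leq a\leq m$.
These functions are orthonormal for the distribution of $V_k$.

Write $\Lambda_a=\EE_\zeta[\bar\zeta_a\xi_\zeta]=Z_aZ_0$ for $a\geq1$.
The Powers--St\o rmer inequality~\cite{PS70} gives $\|\sigma^{1/2}-Z_0\|_2^2\leq\varepsilon_k$, so by~\eqref{eq:trunc}
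\begin{align}
 \av{e^K}_{\Gamma'-\Lambda}\leq Ce^k\varepsilon_k.
 \label{eq:Lambda}
\end{align}
We also have $\EE[J_k(M_a)\sigma_v]=\EE_\zeta[\bar\zeta_a\xi_\zeta/\sqrt{s_\zeta}]$ and $\|\sigma^{-1/2}\xi_\zeta\|_2^2\leq2d^2$.
Dropping the factor $1/\sqrt{s_\zeta}$ thus causes an error $\Theta$ with $\|\sigma^{-1/2}\Theta\|_2^2\leq C\varepsilon_k$.
Together with~\eqref{eq:contraction} and~\eqref{eq:Lambda}, this proves~\eqref{eq:accuracy} for each $M_a$, and hence for every $M$.

\emph{Step 3: The cost at one threshold.}
Since $\EE_\zeta[s_\zeta\log s_\zeta]\geq0$, Lemma~\ref{lem:entropy} gives
\begin{align*}
 I(V_k;A')\leq\EE_\zeta D(\xi_\zeta\|\sigma)\leq\EE_\zeta\av{K+C}^+_{\xi_\zeta-\sigma}.
\end{align*}
Expand $\xi_\zeta-\sigma$ in the orthonormal characters $\zeta_a\bar\zeta_{a'}$, where $0\leq a,a'\leq m$ and $a\neq a'$.
A coefficient $Z_aZ_{a'}^\dagger$ with $a'\geq1$ has $\av{e^K}\leq\|Z_{a'}\|_2^2$, so it contributes at most $C\varepsilon_k$.
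The other coefficients form the row $\Lambda$, and $\av{1}_\Lambda\leq\varepsilon_k$.
Using~\eqref{eq:perturb},~\eqref{eq:Lambda} and $\av{\varphi_{k,1}}_{\Gamma'}\leq T_k+2Q_k$, we obtain
\begin{align}
 I(V_k;A')\leq(k+C)\varepsilon_k+\av{\varphi_{k,0}}_\Lambda\leq(k+C)\varepsilon_k+T_k.
 \label{eq:cost-k}
\end{align}

\emph{Step 4: Averaging.}
The density $k_0/k^2$ is chosen so that
\begin{align*}
 \int_{k_0}^\infty(kQ_k+T_k)\frac{k_0}{k^2}\dd k=-k_0\int_{k_0}^\infty\Big(\frac{T_k}{k}\Big)'\dd k=T_{k_0}.
\end{align*}
By~\eqref{eq:summable}, the average of~\eqref{eq:cost-k} is therefore at most
\begin{align*}
 T_{k_0}+CQ_{k_0}\leq\av{\varphi_{k_0,C}}_{\Gamma'}\leq\av{\varphi_{k_0,C'}+C'e^{-k_0}}^+_\Gamma
\end{align*}
for some $C'=C'(d,\lambda)$.
The last inequality uses~\eqref{eq:perturb} and~\eqref{eq:contraction}, and then~\eqref{eq:w} for the terms with $K\leq0$.
Let $C''\geq1$ be the constant in Lemma~\ref{lem:inout}(i), and take $k_0$ large.
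For $K\leq k_0/2$, the last integrand is at most $1/(2C'')$.
For $K\geq k_0/2$, it is at most $K-k_0/2+2C'\leq K-C''-1$.
In both cases it is at most $\psi_{C''}(K)-1/(2C'')$, which proves~\eqref{eq:cost}.
\end{proof}

\subsection{Proof of the replacement theorem}

The measurement $Y$ supplies a fixed fraction of every matrix entry.
This suffices until $K$ exceeds $L$ by a fixed factor.
Beyond that point, the ensembles $V_k$ supply almost the entire entry.

\begin{proof}[Proof of Theorem~\ref{thm:replacement}]
Write $\tau=\rho_A$ and $\sigma=\rho_{A'}$, and let $\Gamma$ be the components of $\delta=\rho-\tau\otimes\sigma$.

\emph{Step 1: Construction and input cost.}
The states $\rho_y=E_y^{1/2}\rho E_y^{1/2}/p_y$ have marginals $\tau_y\geq c_d\lambda I$ and $\sigma_y$.
Apply Lemma~\ref{lem:ensemble} to each of them, with a common $k_0$, to obtain $V_{k,y}$, $J_{k,y}$ and $w_y$.
Put $\bar w=\sum_yp_yw_y$.
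Let $V_k$ first draw $y$ and then a member of $V_{k,y}$.
Let $V$ be the mixture of the $V_k$ with density $k_0/k^2$, and write $\EE_k$ for this average.
By~\eqref{eq:cost} and data processing,
\begin{align*}
 I(V;A')\leq I(Y;A')+\sum_yp_yI(A;A')_{\rho_y}-c\bar w\leq I(A;A')_\rho-c\bar w.
\end{align*}
This is~\eqref{eq:rep-in} with $\Delta=c\bar w$.

For an operator $M$ on $A$, put $M^y=E_y^{-1/2}ME_y^{1/2}$.
Direct multiplication gives
\begin{align*}
 \sum_yp_y\Tr_A[M^y\rho_y]=\Tr_A[M\rho],\qquad\sum_yp_y\|M^y\|_{\tau_y}^2=\|M\|_\tau^2.
\end{align*}
Hence $J_k(M)=J_{k,y}(M^y)$ defines an isometry into the functions of $V_k$.
By~\eqref{eq:accuracy} and joint convexity, the errors $\Theta_{k,a}=\Gamma_a-\EE[J_k(M_a)\sigma_v]$, $a\geq1$, satisfy
\begin{align}
 \av{e^K}_{\Theta_k|\sigma}\leq Ce^k\bar w.
 \label{eq:error}
\end{align}

\emph{Step 2: Entries at the output.}
Work in an eigenbasis of $\sigma'=\Psi(\sigma)$, with $K=K_{ij}$ now referring to $\sigma'$.
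For each pair $(i,j)$, define two vectors in $\mathbb C^m$ and a number,
\begin{align*}
 z=\frac{\Psi(\Gamma)_{ij}}{\sqrt{\sigma_j'}},\qquad u_k=\frac{\Psi(\Theta_k)_{ij}}{\sqrt{\sigma_j'}},\qquad
 n_k=\frac{\EE_{V_k}|(\Psi(\sigma_v)-\sigma')_{ij}|^2}{\sigma_j'}.
\end{align*}
Every member of $V_k$ is at most $C\sigma$, and $\rho\leq C\tau\otimes\sigma$.
Lemma~\ref{lem:entropy} and Lemma~\ref{lem:inout}(ii), with $a=C$, therefore give
\begin{align}
 I(V;R)\geq\sideset{}{'}\sum_{i,j}\psi_C(K)\,\EE_kn_k,\qquad I(E;R)\leq\sideset{}{'}\sum_{i,j}g(K)|z|^2.
 \label{eq:compare}
\end{align}
We have three further estimates:
\begin{align}
 n_k\geq c|z|^2,\qquad n_k\geq|z-u_k|^2\ \text{ if }K>0,\qquad\sum_{i,j}e^K|u_k|^2\leq Ce^k\bar w.
 \label{eq:three}
\end{align}
The first follows by conditioning on $y$ and applying~\eqref{eq:ic} to $(\id\otimes\Psi)(\rho)$.
The second is Bessel's inequality for the functions $J_k(M_a)$, since $\sigma'_{ij}=0$.
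The third is~\eqref{eq:error} and the monotonicity of~\eqref{eq:schwarz}.

\emph{Step 3: Entrywise comparison.}
By the first estimate, there is $\kappa=\kappa(d,\lambda)\in(0,1/16]$ with $\psi_C(K)n_k\geq16\kappa(1+K)|z|^2$.
For $K\leq L/2$ we have $g(K)\leq Ce^{-L/4}$, and for $L/2\leq K\leq(1+4\kappa)L$ we have $g(K)\leq4\kappa L+C$.
For small $t$, each entry with $K\leq(1+4\kappa)L$ thus contributes at least as much to the first sum in~\eqref{eq:compare} as to the second.

For $K>(1+4\kappa)L$, retain only the thresholds $k\leq\kappa K$, which have probability $1-k_0/(\kappa K)$.
Since $|z-u_k|^2\geq(1-1/K)|z|^2-K|u_k|^2$,
\begin{align*}
 \psi_C(K)\,\EE_kn_k\geq\Big(K-C-1-\frac{k_0}{\kappa}\Big)|z|^2-K^2e^{-(1-\kappa)K}\,\EE_k\big[e^{K-k}|u_k|^2\big].
\end{align*}
For small $t$, the coefficient of $|z|^2$ exceeds $g(K)=K-L+C$.
Also $K^2e^{-(1-\kappa)K}\leq4L^2t^{1+2\kappa}$, because $(1-\kappa)(1+4\kappa)\geq1+2\kappa$.
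Summing and using the third estimate in~\eqref{eq:three}, we find
\begin{align*}
 I(E;R)-I(V;R)\leq CL^2t^{1+2\kappa}\bar w\leq t^{1+\kappa}\Delta
\end{align*}
for $t\leq t_0(d,\lambda)$.
This is~\eqref{eq:rep-out}.

\emph{Step 4: The measurement on $A'$.}
The components for $\rho_y$ have the form $\Tr_A[M\delta]$ with $\|M\|\leq C$, and $\sigma_y\geq c_d\sigma$.
By~\eqref{eq:w}, there is therefore a Hermitian $H$ with $\|H\|_2=1$ such that $\Theta=\Tr_A[H\delta]$ satisfies $\bar w\leq CQ_0(\Theta|\sigma)$.
Solve $\Theta=X\sigma+\sigma X$ and measure the Hermitian operator $X$.
Given the eigenvalue $u$, we have $\Tr H(\rho_{A|u}-\tau)=2u$.
Hence $\EE\|\rho_{A|u}-\tau\|_2^2\geq4\Tr\sigma X^2=2Q_0(\Theta|\sigma)$, which proves~\eqref{eq:rep-meas}.
\end{proof}

\section{Additivity of the trade-off formulas}
\label{sec:additivity}

Fix $\mu\geq0$, channels $\Phi:A\to E$ and $\Psi:A'\to R$, and Hermitian operators $H,H'$ on their inputs.
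Put
\begin{align*}
 F(\rho)=S(\Phi(\rho))-\mu S(\rho)-\Tr H\rho.
\end{align*}
Define $F'$ in the same way from $(\Psi,H')$, and $F_{\rm tot}$ from $(\Phi\otimes\Psi,H\otimes I+I\otimes H')$.
Suppose $F'\geq0$ on all states.
For any ensemble $V$ of $\rho_{A'}$, we then have $F'(\rho_{A'})\geq F'(\rho_{A'})-\EE F'(\sigma_v)=I(V;R)-\mu I(V;A')$.
Consequently,
\begin{align}
 F_{\rm tot}(\rho_{AA'})\geq F(\rho_A)+\big[I(V;R)-I(E;R)\big]+\mu\big[I(A;A')-I(V;A')\big]. \label{eq:master}
\end{align}
When $F(\rho_A)$ is large, we take $V=Y$.
The last bracket is then nonnegative, and Lemma~\ref{lem:coarse} controls the first.
Otherwise we use Theorem~\ref{thm:replacement}.

\subsection{The amplitude-damping channel}

The capacity region follows from a sharp analogue of Mrs.\ Gerber's lemma.

\begin{theorem}[Output entropy at fixed input entropy]
\label{thm:gerber}
There is $t_0>0$ such that the following holds for $0<t\leq t_0$ and every $n$.
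Let $\{\rho_v\}$ be an ensemble of $n$-qubit states with mean excitation $q\in[1/4,3/4]$ per qubit, and let $0\leq x\leq q(1-q)$.
Then
\begin{align*}
 \EE S(\rho_v)\geq nf(x)\quad\Longrightarrow\quad\EE S(\cT_t^{\otimes n}(\rho_v))\geq nf_t(q,x).
\end{align*}
\end{theorem}

Tensor powers of a qubit state give equality.
Such a state may be almost pure, so we apply Theorem~\ref{thm:replacement} after a preliminary damping step.

\begin{proof}
First let $0<x<q(1-q)$.
Lemma~\ref{lem:scalar} in Appendix~\ref{app:scalar} provides $\mu\geq0$ and a diagonal $H$ such that the function $F$ for $\Phi=\cT_t$ is nonnegative and vanishes at $(q,x)$.
Moreover, $F\geq tL/100$ on states with excitation at most $1/8$.
We show that $F'\geq0$ implies $F_{\rm tot}\geq0$.

\emph{Step 1: Small excitation.}
If $\rho_A$ has excitation at most $1/8$, use~\eqref{eq:master} with $V=Y$ and Lemma~\ref{lem:coarse} with $\epsilon=1/100$.

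\emph{Step 2: Replacement.}
Otherwise, let $G$ be the output of $\cT_{1/2}$ on $A$.
Its determinant is at least $1/256$, so $\rho_G\geq I/256$.
The system $E$ is obtained from $G$ by $\cT_{2t}$, and $\|\rho_E\|\geq1-t$.
Theorem~\ref{thm:replacement} for $\rho_{GA'}$ and~\eqref{eq:master} give
\begin{align}
 F_{\rm tot}(\rho)\geq F(\rho_A)+(\mu-t^{1+\kappa})\Delta+\mu\big[I(A;A')-I(G;A')\big].
 \label{eq:ad-step}
\end{align}
If $\mu\geq t^{1+\kappa}$, all three terms are nonnegative.

\emph{Step 3: Small $\mu$.}
Suppose $\mu<t^{1+\kappa}$.
Let $U$ be the outcome of the measurement in~\eqref{eq:rep-meas}, and put $v=\EE\|\rho_{G|u}-\rho_G\|_2^2$, so that $\Delta\leq Cv$.
The bracket in~\eqref{eq:ad-step} equals $I(G^c;A'|G)$, where $G^c$ is the environment of $\cT_{1/2}$.
By strong subadditivity it is at least $I(A;U)-I(G;U)$.
Also $F(\rho_A)+\mu I(A;U)=\EE F(\rho_{A|u})+I(E;U)\geq I(E;U)$.
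Thus
\begin{align*}
 F_{\rm tot}(\rho)\geq I(E;U)-t^{1+\kappa}\big[I(G;U)+Cv\big].
\end{align*}
By~\eqref{eq:bkm}, $I(G;U)\leq256v$.
Suppose that the entries $q,z$ of $\rho_{A|u}$ and $\rho_A$ differ by $q',z'$.
Then $\|\rho_{G|u}-\rho_G\|_2^2=q'^2/2+|z'|^2$.
The divergence $D(\rho_{E|u}\|\rho_E)$ is at least $2t|z'|^2$ by Pinsker's inequality.
It is also at least $tq'^2/2$, since the binary divergence between probabilities $p,p'\leq t$ is at least $(p-p')^2/(2t)$.
Hence $I(E;U)\geq tv/2$, and $F_{\rm tot}(\rho)\geq0$ for small $t$.
None of the restrictions on $t$ depends on $(q,x)$.

\emph{Step 4: Induction.}
Take $\Psi=\cT_t^{\otimes(n-1)}$ inductively and average over the ensemble.
Since $H$ is diagonal and the mean excitation is $q$,
\begin{align*}
 \EE S(\cT_t^{\otimes n}(\rho_v))-nf_t(q,x)\geq\mu\big[\EE S(\rho_v)-nf(x)\big].
\end{align*}
The multiplier $\mu$ is bounded, so the endpoints $x=0$ and $x=q(1-q)$ follow by continuity.
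\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Put $\eta=1-\gamma$.
Two equiprobable qubit states with excitation $q$, determinant $x$ and opposite off-diagonal entries turn~\eqref{eq:region} into~\eqref{eq:ad-region}.
The union of these polyhedra is closed.
For the converse, take an ensemble on $n$ qubits with mean excitation $q$, and divide $\bar S_B,S_A,S_B,S_E$ by $n$.
Subadditivity and concavity give $S_A\leq h_2(q)$ and $S_B\leq\bar S_B\leq h_2(\eta q)$.

Suppose $q\in[1/3,2/3]$.
Let $x$ be the least number in $[0,q(1-q)]$ with $S_A\leq f(x)$ and $S_B\leq f_\eta(q,x)$.
It exists because $x=q(1-q)$ satisfies both conditions.
If $x=0$ or $S_A=f(x)$, Theorem~\ref{thm:gerber} with $t=\gamma$ gives $S_E\geq f_\gamma(q,x)$.
Otherwise $S_B=f_\eta(q,x)$.
In that case apply Theorem~\ref{thm:gerber} to the ensemble of receiver states, with $t=\gamma/\eta$, excitation $\eta q$ and determinant $\eta\gamma q^2+\eta x$.
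Since $\cT_{\gamma/\eta}\circ\cT_\eta=\cT_\gamma$, we again obtain $S_E\geq f_\gamma(q,x)$.
Thus~\eqref{eq:region} implies~\eqref{eq:ad-region}.

Suppose $q\notin[1/3,2/3]$, and define $\epsilon>0$ by $2\epsilon=\log2-h_2(1/3)$.
For small $\gamma$ we have $\bar S_B\leq\log2-\epsilon$.
Moreover, $S_B-S_E\leq S_A\leq\log2-2\epsilon$.
The three bounds in~\eqref{eq:region} are therefore at most $\log2-\epsilon+S_A$, $S_A$ and $\log2-\epsilon$.
Choose $x$ with $f(x)=S_A+\epsilon$.
As $\gamma\to0$, the bounds in~\eqref{eq:ad-region} at $(1/2,x)$ converge uniformly in $x$ to $\log2+f(x)$, $f(x)$ and $\log2$.
They are thus larger for all sufficiently small $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shor}]
Set $r_q=0$ and $r_e=-r$ in~\eqref{eq:ad-region}.
This gives $r_c\leq h_2((1-\gamma)q)-f_\gamma(q,x)+\min\{f(x),r\}$.
If $f(x)>r$, lowering $x$ until $f(x)=r$ only increases this bound.
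The two-state ensembles above attain it by~\eqref{eq:shor}.
\end{proof}

\subsection{General low-noise channels}

If $\cN$ has noise at most $t$, it has a complement $\Phi$ with $\dim E\leq d^2+1$ and $\langle0|\Phi(\rho)|0\rangle\geq1-t$ for every state $\rho$.
Let $\beta(\rho)=(\langle j|\Phi(\rho)|0\rangle)_{j\geq1}$.
This vector is linear in $\rho$, and $|\beta(\rho)|^2\leq t$.
A Schur complement gives $\|\Phi(\rho)\|=\langle0|\Phi(\rho)|0\rangle+|\beta(\rho)|^2+O(t^2)$.
Since the other eigenvalues add up to at most $t$,
\begin{align}
 S(\Phi(\rho))=L\big[1-\langle0|\Phi(\rho)|0\rangle-|\beta(\rho)|^2\big]+O_d(t)
 \label{eq:expansion}
\end{align}
uniformly in $\cN$ and $\rho$.
We use this expansion to show that nearly singular inputs are far from optimal.

\begin{proof}[Proof of Theorem~\ref{thm:low-noise}]
\emph{Step 1: Linearization.}
Take an optimal ensemble for $G_\mu(\cN)$, with average $\bar\rho$.
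Adding any state with small weight cannot increase the objective.
Hence all outputs are supported on $\cN(\bar\rho)$, and $F\geq0$ for
\begin{align*}
 H=-\cN^*(\log\cN(\bar\rho))-G_\mu(\cN)I.
\end{align*}
The average of $F$ over the optimal ensemble is zero.
Define $H'$ and $F'\geq0$ in the same way for $\cM$, with $\Psi=\cM^c$.
Relative entropy to the product of the two optimal average outputs is nonnegative.
Every joint ensemble therefore has objective at most $G_\mu(\cN)+G_\mu(\cM)-\EE F_{\rm tot}(\rho_v)$.
Product ensembles attain $G_\mu(\cN)+G_\mu(\cM)$, so (i) reduces to $F_{\rm tot}\geq0$.

\emph{Step 2: Nearly singular inputs.}
Here $C$ depends only on $d$ and $a$.
Compare the optimal ensemble with the single state $I/d$, using $|S(\cN(\rho))-S(\rho)|\leq S(\Phi(\rho))\leq CtL$.
This gives $S(\bar\rho)\geq\log d-CtL$, so $\bar\rho\geq I/(2d)$ for small $t$.
Since $F\geq0$, we have $H\leq CtL\,I$, whereas $\Tr H\bar\rho=S_E-\mu S_A\geq-\mu\log d$.
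Thus any two eigenvalues of $H$ differ by at most $2d(CtL+\mu\log d)\leq C\mu$.

Let $\rho$ have an eigenvalue at most $\theta/d$, and put $\rho^\theta=(1-\theta)\rho+\theta I/d$.
Then $\rho^\theta$ has an eigenvalue at most $\theta$, and
\begin{align*}
 S(\rho^\theta)-S(\rho)\geq\theta D(I/d\|\rho^\theta)\geq\theta\Big[\frac1d\log\frac1\theta-\log d\Big].
\end{align*}
By~\eqref{eq:expansion}, $S(\Phi(\rho^\theta))-S(\Phi(\rho))\leq C\theta tL+Ct$.
Therefore
\begin{align*}
 F(\rho)\geq F(\rho)-F(\rho^\theta)\geq\mu\theta\Big[\frac1d\log\frac1\theta-C\Big]-Ct.
\end{align*}
Fix $\theta=\theta(d,a)$ so that the bracket is at least two.
Then $F(\rho)\geq a\theta\,tL$ for small $t$.

\emph{Step 3: Proof of (i).}
If $\rho_A$ has an eigenvalue at most $\theta/d$, use~\eqref{eq:master} with $V=Y$ and Lemma~\ref{lem:coarse} with $\epsilon=a\theta$.
Otherwise, Theorem~\ref{thm:replacement} with $\lambda=\theta/d$ gives $F_{\rm tot}(\rho)\geq(\mu-t^{1+\kappa})\Delta\geq0$ for small $t$.

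\emph{Step 4: Proof of (ii).}
We may assume $r_0\leq\log2$.
Choose Kraus operators $W_0,\dots,W_3$ that are orthogonal in the Hilbert--Schmidt inner product, with $W_0$ of largest norm.
Put $t=\sum_{j\geq1}\|W_j\|_2^2$.
Then $\cN$ has noise at most $t$, and $t=2(1-\|\Phi(I/2)\|)\leq2t_1$.
If $t=0$, the channel is unitary and the claim is immediate from~\eqref{eq:shor}.

For $t>0$, the entries of $\beta(\rho)$ are $\Tr W_0^\dagger W_j\rho$.
The operators $W_0^\dagger W_j$ are traceless, and their squared Hilbert--Schmidt norms add up to at least $t(1-t)\geq t/2$.
Hence some Pauli matrix $P$ has $|\beta(P)|^2\geq t/3$.
Decompose any $\rho$ into the two pure states of the form $\psi=\rho+uP/2$.
Then $\EE u=0$ and $\EE u^2=4\det\rho$, so~\eqref{eq:expansion} gives
\begin{align}
 S(\Phi(\rho))-\EE S(\Phi(\psi))\geq\tfrac13tL\det\rho-O(t).
 \label{eq:refine}
\end{align}

The function $C^{(1)}(\cdot,\cN)$ is concave and nondecreasing.
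Let $1-\mu\geq0$ be the slope of a supporting line at $r\geq r_0$, so that $C^{(1)}(r,\cN)=G_\mu(\cN)+(1-\mu)r$.
Set $a=f^{-1}(r_0)/6$, and suppose that $\mu<a\,tL$.
The slope is then positive, so an ensemble attaining $C^{(1)}(r,\cN)$ has $S_A=r$ and attains $G_\mu(\cN)$.
By concavity of $f$, its mean determinant is at least $6a$.
Refining it as in~\eqref{eq:refine} changes the objective of $G_\mu$ by at least $(2-\log2)a\,tL-O(t)$.
This is positive for small $t$, a contradiction.
Thus $\mu\geq a\,tL$, and (i) yields
\begin{align*}
 C^{(1)}(nr,\cN^{\otimes n})\leq G_\mu(\cN^{\otimes n})+(1-\mu)nr=nC^{(1)}(r,\cN).
\end{align*}
Product ensembles give the reverse inequality.
\end{proof}

\begin{thebibliography}{TZBW26}
\small
\bibitem[AF26]{AF26} G.~Adesso and K.~Fang. Entanglement cost of all qubit--qudit states. arXiv:2612.26557, 2026.
\bibitem[BHTW10]{BHTW10} K.~Br\'adler, P.~Hayden, D.~Touchette, and M.~M. Wilde. Trade-off capacities of the quantum Hadamard channels. \emph{Phys. Rev. A}, 81:062312, 2010.
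\bibitem[BLL+26]{BLL26} S.~Bhalerao, L.~Lami, F.~Leditzky, D.~Leung, F.~A. Mele, G.~Smith, and M.~Tomamichel. Single-letter quantum capacity of low-noise channels. arXiv:2612.22841, 2026.
\bibitem[DS05]{DS05} I.~Devetak and P.~W. Shor. The capacity of a quantum channel for simultaneous transmission of classical and quantum information. \emph{Commun. Math. Phys.}, 256:287--303, 2005.
\bibitem[Fan26]{Fan26} K.~Fang. The classical capacity of generalized amplitude-damping channels and its strong-converse exponent. arXiv:2609.14621, 2026.
\bibitem[Fre23]{Fre23} P.~E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum}, 7:1102, 2023.
\bibitem[GF05]{GF05} V.~Giovannetti and R.~Fazio. Information-capacity description of spin-chain correlations. \emph{Phys. Rev. A}, 71:032314, 2005.
\bibitem[GR22]{GR22} L.~Gao and C.~Rouz\'e. Complete entropic inequalities for quantum Markov chains. \emph{Arch. Ration. Mech. Anal.}, 245:183--238, 2022.
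\bibitem[HW10]{HW10} M.-H. Hsieh and M.~M. Wilde. Trading classical communication, quantum communication, and entanglement in quantum Shannon theory. \emph{IEEE Trans. Inf. Theory}, 56:4705--4730, 2010.
\bibitem[LR74]{LR74} E.~H. Lieb and M.~B. Ruskai. Some operator inequalities of the Schwarz type. \emph{Adv. Math.}, 12:269--273, 1974.
\bibitem[LR99]{LR99} A.~Lesniewski and M.~B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.}, 40:5702--5724, 1999.
\bibitem[NS09]{NS09} M.~Nussbaum and A.~Szko\l a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.}, 37:1040--1057, 2009.
\bibitem[Ope26a]{Ope26a} OpenAI. Classical capacity and entropy inequalities for generalized amplitude damping. Preprint, github.com/openai/math, 2026.
\bibitem[Ope26b]{Ope26b} OpenAI. The entropy photon-number inequality. Preprint, github.com/openai/math, 2026.
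\bibitem[PS70]{PS70} R.~T. Powers and E.~St\o rmer. Free states of the canonical anticommutation relations. \emph{Commun. Math. Phys.}, 16:1--33, 1970.
\bibitem[Sho02]{Sho02} P.~W. Shor. Additivity of the classical capacity of entanglement-breaking quantum channels. \emph{J. Math. Phys.}, 43:4334--4340, 2002.
\bibitem[Sho04]{Sho04} P.~W. Shor. The classical capacity achievable by a quantum channel assisted by limited entanglement. \emph{Quantum Inf. Comput.}, 4:537--545, 2004.
\bibitem[Sid21]{Sid21} V.~Siddhu. Entropic singularities give rise to quantum transmission. \emph{Nat. Commun.}, 12:5750, 2021.
\bibitem[TZBW26]{TZBW26} Z.~Tang, C.~Zhu, G.~Bai, and X.~Wang. Classical capacity and entanglement cost of the amplitude damping channel. arXiv:2609.28592, 2026.
\bibitem[WH12]{WH12} M.~M. Wilde and M.-H. Hsieh. The quantum dynamic capacity formula of a quantum channel. \emph{Quantum Inf. Process.}, 11:1431--1463, 2012.
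\bibitem[WHG12]{WHG12} M.~M. Wilde, P.~Hayden, and S.~Guha. Quantum trade-off coding for bosonic communication. \emph{Phys. Rev. A}, 86:062306, 2012.
\bibitem[Wu26]{Wu26} P.~Wu. Classical communication over quantum channels: does entanglement help in nature? arXiv:2610.40585, 2026.
\bibitem[WZ73]{WZ73} A.~D. Wyner and J.~Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. \emph{IEEE Trans. Inf. Theory}, 19:769--772, 1973.
\bibitem[ZF26]{ZF26} M.~Zhang and K.~Fang. Classical capacity of low-noise quantum channels. arXiv:2612.28529, 2026.
\bibitem[ZW26]{ZW26} G.~Zhen and X.~Wang. Strong additivity of minimum output von Neumann entropy for all qubit-input channels. arXiv:2612.35180, 2026.
\bibitem[ZZS17]{ZZS17} E.~Y. Zhu, Q.~Zhuang, and P.~W. Shor. Superadditivity of the classical capacity with limited entanglement assistance. \emph{Phys. Rev. Lett.}, 119:040503, 2017.
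\end{thebibliography}

\appendix

\section{Proof of the entropy estimate}
\label{app:entropy}

We start from a log-determinant representation of entropy, a device also used in~\cite{TZBW26,Fan26}.
Its quadratic term is the Bogoliubov--Kubo--Mori metric.
We show that its cubic term carries no factor of $K$.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
All forms refer to $\delta|\pi$.
For $u>0$, put $Y_u=(u+\pi)^{-1/2}\delta(u+\pi)^{-1/2}$, so that $-I<Y_u\leq MI$.
Since $\det(I+Y_u)=\det(u+\pi+\delta)/\det(u+\pi)$, direct integration gives
\begin{align}
 D:=D(\pi+\delta\|\pi)=\int_0^\infty\Tr[Y_u-\log(I+Y_u)]\dd u,\qquad
 \av{b}^+=\frac12\int_0^\infty\|Y_u\|_2^2\dd u.
 \label{eq:logdet}
\end{align}

\emph{Step 1: The cubic term.}
Let $X=\pi^{-1/2}\delta\pi^{-1/2}$, $P_v=1[\pi\geq v]$ and $\phi(v)=\|P_vXP_v\|_2^2$.
Then $\|X\|\leq M$, and $\int_0^\infty\phi(v)\dd v=2\av{1}^+$ by~\eqref{eq:symmetric}.
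With the probability distribution function $p(y)=\sqrt{y/(1+y)}$, we have
\begin{align*}
 Y_u=\iint P_{uy}XP_{uy'}\dd p(y)\dd p(y').
\end{align*}
For $y\leq y'$, $\|P_{uy}XP_{uy'}\|_3^3\leq M\phi(uy)$.
Hence $\|Y_u\|_3\leq2\int(M\phi(uy))^{1/3}\dd p(y)$.
Minkowski's inequality in $L^3(\mathrm du)$ and $\int y^{-1/3}\dd p(y)<\infty$ give
\begin{align}
 \int_0^\infty\|Y_u\|_3^3\dd u\leq C_0M\av{1}^+
 \label{eq:cubic}
\end{align}
with an absolute constant $C_0$.

\emph{Step 2: The upper bound.}
The function $y-\log(1+y)-y^2/2$ is nonpositive for $y\geq0$.
For $-1<y<0$ it equals $\int_0^{|y|}v^2(1-v)^{-1}\dd v$.
For $0<v<1$, let $n_u(v)$ count the eigenvalues of $Y_u$ below $-v$.
By Sylvester's law of inertia, it also counts the negative eigenvalues of $\delta+v\pi+vuI$.
Thus $\int_0^\infty n_u(v)\dd u=N(v)/v$, where $N(v)=\Tr(\delta+v\pi)_-$.
The function $N$ is convex with $N(1)=0$, so $N(v)/(1-v)$ is nonincreasing.
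Chebyshev's integral inequality for the density $2v$, under which $1-v$ has mean $1/3$, yields
\begin{align*}
 D-\av{b}^+\leq\int_0^1\frac{vN(v)}{1-v}\dd v\leq3\int_0^1vN(v)\dd v=\int_0^\infty\|(Y_u)_-\|_3^3\dd u.
\end{align*}
Now apply~\eqref{eq:cubic}.

\emph{Step 3: The lower bound.}
Let $\Xi$ be Hermitian with $\|\Xi\|\leq1/2$.
The inequality $\log\det Z\leq\Tr(Z-I)$ for $Z=(I-\Xi)^{1/2}(I+Y_u)(I-\Xi)^{1/2}$ gives
\begin{align}
 \Tr[Y_u-\log(I+Y_u)]\geq\Tr\Xi Y_u-\tfrac12\|\Xi\|_2^2-\|\Xi\|_3^3.
 \label{eq:test}
\end{align}
For small $\theta$ and large $s$, take
\begin{align*}
 W_u=1[\pi\leq u/s]\,Y_u\,1[\pi>u],\qquad\Xi=\theta Y_u+(1-\theta)(W_u+W_u^\dagger).
\end{align*}
We have $W_uW_u^\dagger\leq M^2\,1[\pi\leq u/s]\,\pi/u$.
Hence $\|\Xi\|\leq\theta M+M/\sqrt s\leq1/2$.
Operator monotonicity of the square root also gives $\|W_u\|_3^3\leq M\sum_{i,j}|(W_u)_{ij}|^2\sqrt{\pi_i/u}$.
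The entry $(W_u)_{ij}$ is present when $s\pi_i\leq u<\pi_j$, and then
\begin{align*}
 \frac{|\delta_{ij}|^2}{u\pi_j}\Big(1-\frac{\pi_i}{u}-\frac{u}{\pi_j}\Big)\leq|(W_u)_{ij}|^2\leq\frac{|\delta_{ij}|^2}{u\pi_j}.
\end{align*}
Integration gives
\begin{align*}
 \int_0^\infty\|W_u\|_2^2\dd u\geq\av{(K-\log s-2)_+}^+,\qquad
 \int_0^\infty\|W_u\|_3^3\dd u\leq\frac{2M}{\sqrt s}\av{1}^+.
\end{align*}
With $\alpha=2\theta-\theta^2$, the right-hand side of~\eqref{eq:test} is at least
\begin{align*}
 \tfrac\alpha2\|Y_u\|_2^2+(1-\alpha)\|W_u\|_2^2-4\theta^3\|Y_u\|_3^3-8\|W_u\|_3^3.
\end{align*}
Choose $\theta$ and then $s$, depending only on $M$, so that also $4\theta^3C_0M+16M/\sqrt s\leq\theta/2$.
By~\eqref{eq:logdet} and~\eqref{eq:cubic},
\begin{align*}
 D\geq\av{\alpha b(K)+(1-\alpha)(K-\log s-2)_+-\theta/2}^+.
\end{align*}
The integrand is at least $\theta(1+K)/4$ and at least $K-\log s-3$, as required.
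\end{proof}

\section{The one-qubit optimization}
\label{app:scalar}

We verify that the points used in Theorem~\ref{thm:gerber} are global minimizers of their one-qubit Lagrangians.

\begin{lemma}[Supporting planes]
\label{lem:scalar}
For all sufficiently small $t$, the following holds whenever $q_*\in[1/4,3/4]$ and $0<x_*<q_*(1-q_*)$.
There are $\mu\in[0,1]$ and $\nu\in\mathbb R$ such that
\begin{align*}
 F(q,x)=f_t(q,x)-f_t(q_*,x_*)-\mu[f(x)-f(x_*)]-\nu(q-q_*)
\end{align*}
is nonnegative on $[0,1]\times[0,1/4]$, and is at least $tL/100$ when $q\leq1/8$.
\end{lemma}

\begin{proof}
Differentiation gives
\begin{align*}
 f'(x)=\int_0^1\frac{2\dd y}{1-(1-4x)y^2},\qquad -f''(x)=\int_0^1\frac{8y^2\dd y}{(1-(1-4x)y^2)^2}.
\end{align*}
Chebyshev's integral inequality implies $|f''|\geq\frac43f'$, and $y^2\leq y$ implies $|f''(x)|\leq2/x$.
Also $f(x)=x\log(1/x)+O(x)$ and $f'(x)=\log(1/x)+O(1)$.

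Choose $\mu$ and $\nu$ so that the gradient of $F$ vanishes at $(q_*,x_*)$.
Uniformly in all parameters,
\begin{align*}
 f_t(q,x)=tL(q^2+x)+O(t),\qquad\mu f'(x_*)=tL+O(t),\qquad\nu=2q_*tL+O(t).
\end{align*}
Since $f'\geq2$, we have $\mu\in[0,1]$ for small $t$.
Concavity of $f$ gives $F(q,x)\geq tL(q-q_*)^2-O(t)$, which proves the claim for $q\leq1/8$.

For $q\geq1/8$, use the coordinates $(q,s)$ with $x=\chi(s)=f^{-1}(s)$, and put $D=t(1-t)q^2+tx$.
In these coordinates $F-f_t$ is affine, and the Hessian of $f_t$ is
\begin{align*}
 tf'(D)\begin{pmatrix}2(1-t)&0\\0&\chi''\end{pmatrix}-t^2|f''(D)|\,vv^{\mathsf T},\qquad v=\begin{pmatrix}2(1-t)q\\ \chi'\end{pmatrix}.
\end{align*}
Since $\chi'^2/\chi''=f'(x)/|f''(x)|$, this matrix is positive semidefinite provided that
\begin{align*}
 t|f''(D)|\Big[2(1-t)q^2+\frac{f'(x)}{|f''(x)|}\Big]\leq f'(D).
\end{align*}
We have $t/128\leq D\leq5t/4$.
The left-hand side is therefore at most $704$, while the right-hand side is $L+O(1)$.
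For small $t$, $F$ is convex on $[1/8,1]\times[0,\log2]$, and its stationary point is a minimum there.
\end{proof}

\end{document}
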